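# A SHORT PROOF OF THE FREUND–VERA THEOREMS ON THE "DISTANCE TO ILL-POSEDNESS" OF A CONIC LINEAR SYSTEM

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider the system

$$P:\qquad b-Ax\in C_Y,\quad x\in C_X,$$

with data $d=(A,b)$ and closed convex cones in finite-dimensional normed spaces. Suppose that both cones are regular, or that $C_X$ is regular and $C_Y=\{0\}$, or that $C_X=X$ and $C_Y$ is regular. In 1995 Freund and Vera approximated Renegar's distance to ill-posedness $\rho(d)$ by ten mathematical programs, each applicable when the cones it needs are regular. For $\rho(d)>0$ they also showed that the feasible region of $P$, or of its alternative system, contains a ball (relative to any equality constraints) controlled by the condition measure $\|d\|/\rho(d)$. We give a short, self-contained proof of all these statements, with equal or smaller constants. The ten programs are read off from one formula, and all the balls come from one translation of a homogeneous system. The proof uses separation of convex sets, a rank-one perturbation and Cramer's rule.

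**AMS Subject Classification:** 90C25, 90C31, 90C60

**Keywords:** Conic Linear Systems, Conditioning, Distance to Ill-Posedness, Inscribed Balls

## 1 Introduction

Let $X$ and $Y$ be real normed spaces of finite dimensions $n,m\ge1$, and fix closed convex cones $C_X\subset X$ and $C_Y\subset Y$. A linear operator $A:X\to Y$ and a vector $b\in Y$ determine the problem $P$ of finding a point of

$$X_d=\{x\in C_X : b-Ax\in C_Y\}.$$

The data $d=(A,b)$ carry the norm $\|d\|=\max\{\|A\|,\|b\|\}$. The *alternative system* has the feasible region

$$Y_d=\{y\in C_Y^* : A^Ty\in C_X^*,\ b^Ty\le0\},$$

where a star denotes the dual cone. We assume throughout that $C_Y\ne Y$, since otherwise every instance is consistent.

Write $\mathcal F$ for the set of data with $X_d\neq\emptyset$, and $\mathcal F^C$ for its complement. Renegar's *distance to ill-posedness* and *condition measure* [8], [9] are

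$$\rho(d)=\operatorname{dist}\bigl(d,\ \operatorname{cl}\mathcal F\cap\operatorname{cl}\mathcal F^C\bigr),\qquad \mathcal C(d)=\|d\|/\rho(d).$$

The main result of Freund and Vera [4] consists of their Theorems 5.1–5.6, which cover the three configurations of cones named in the abstract. One half of it approximates $\rho(d)$ by the values of ten programs. The other half, for $\rho(d)>0$, places a ball of radius $r$ in $X_d$ or $Y_d$ (relative to any equality constraints) and within distance $R$ of the origin. It bounds $R/r$, and in the consistent case also $1/r$ and $R$.

The proof in [4] uses six perturbation arguments, a strong duality theorem, a gauge duality theorem, four lemmas on balls (two of them based on Löwner–John ellipsoids), and two propositions for merging balls. Our purpose is to replace all of this by three steps, each carried out once for consistent and inconsistent data together.

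1. A rank-one perturbation expresses $\rho(d)$ as the minimum of a ratio of two support functions.
2. Each of the two functions involves a norm that may be kept or linearized. All ten programs are forms of the resulting ratios.
3. Translating both cones into their relative interiors changes only the right-hand side of a homogeneous system. One solution of the translated system is the center of the required ball.

Several ingredients are known. The formula in step 1 is Renegar's [9, Theorem 3.5] in dual form, and Lewis [6] extended Renegar's theorem to convex processes. We prove it in full by the familiar rank-one argument, which also appears in [4] and in Peña and Roshchina [7]. Amelunxen and Lotz [1] treat a homogeneous system and its adjoint symmetrically, for Euclidean norms. Freund and Vera themselves motivate their programs as linearizations of norm constraints, and the proof of their Lemma 4.2 tests right-hand sides proportional to $b$ and to $Ax$, one at a time. The determinant argument in our Appendix is Auerbach's, in the form used for barycentric spanners [2].

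The closest later works are the journal version [5] of [4] and its non-conic extension by Freund and Ordóñez [3]. We describe their proofs from memory. Both obtain dimension-free bounds from right-hand sides built out of interior points of the cones, and we claim no priority for that idea or for such bounds. The paper [5] takes Renegar's theorem as given and retains both the case-by-case treatment and the merging of balls. What we offer is the reduction of the whole result to the three steps above, with no appeal to Renegar's theorem, no conic or gauge duality theorem, and no merging.

Section 2 sets up the two homogeneous systems. Section 3 treats the programs and Section 4 the balls. Section 5 assembles the theorems of [4] and compares constants.

## 2 Preliminaries and Further Notation

Dual norms are written $\|\cdot\|_*$, and $B(x,r)$ is the closed ball with center $x$ and radius $r$. For a closed convex cone $C$ we put $C^*=\{w:w^Tx\ge0\text{ for all }x\in C\}$. We use the following textbook facts [10].

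- A point outside a convex set can be separated from it by a nonzero functional, strictly if the set is closed.
- $C^{**}=C$.
- $C$ is *regular* (it has an interior point and contains no line) if and only if $C^*$ is regular.

**Definition 2.1** For a regular cone $C$, let

$$\beta(C)=\max_{\|u\|_*=1}\ \min_{x\in C,\ \|x\|=1}u^Tx,\qquad \bar\beta(C)=\min_{w\in C^*,\ \|w\|_*=1}\ \max_{x\in C,\ \|x\|\le1}w^Tx .$$

Both numbers lie in $(0,1]$, because $C^*$ and $C$ have interior points. Whenever the cone concerned is regular, we use the notation of [4]:

$$\beta=\beta(C_X),\quad \bar\beta=\bar\beta(C_X),\quad \beta^*=\beta(C_Y^*),\quad \bar\beta^*=\bar\beta(C_Y^*).$$

Let $\bar u\in X^*$ and $\bar z\in Y$ be unit vectors attaining $\beta$ and $\beta^*$. Then

$$\beta\|x\|\le\bar u^Tx\le\|x\|\ \text{ on }C_X,\qquad \beta^*\|y\|_*\le\bar z^Ty\le\|y\|_*\ \text{ on }C_Y^*. \tag{2.1}$$

**Lemma 2.1** *Let $D$ be a nonempty compact convex set and $L$ a closed convex cone. Then $v\in D-L$ if and only if $\eta^Tv\le\max_{q\in D}\eta^Tq$ for every $\eta\in L^*$.*

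**Proof:** The set $D-L$ is closed and convex, so it is the intersection of the closed half-spaces containing it. The supremum of $\eta$ over it is $\max_{q\in D}\eta^Tq$ if $\eta\in L^*$, and $+\infty$ otherwise. ∎

For a closed convex cone $K$, take $D=B(0,t)$ in the dual space and $L=K^*$. The lemma says that $f_0\in B(0,t)-K^*$ exactly when $f_0^T\xi\le t\|\xi\|$ for all $\xi\in K$. That is,

$$\min\{\|f\|_*: f-f_0\in K^*\}=\max\{f_0^T\xi:\xi\in K,\ \|\xi\|\le1\}. \tag{2.2}$$

A *homogeneous system* $(T,K,L)$ consists of a linear operator $T:E\to V$ and closed convex cones $K\subset E$, $L\subset V$. A *solution* is a nonzero $\xi\in K$ with $T\xi\in L$. The *adjoint* system is $(-T^T,L^*,K^*)$.

Give $X\times\mathbb R$ the norm $\|x\|+|s|$, whose dual is $\max\{\|f\|_*,|t|\}$. The data $d$ define two systems, each the adjoint of the other:

| | $H(d)$ | $H^*(d)$ |
|---|---|---|
| $E\to V$ | $X\times\mathbb R\to Y$ | $Y^*\to X^*\times\mathbb R$ |
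| $T$ | $(x,s)\mapsto bs-Ax$ | $y\mapsto(A^Ty,\,-b^Ty)$ |
| $K$ | $C_X\times\mathbb R_+$ | $C_Y^*$ |
| $L$ | $C_Y$ | $C_X^*\times\mathbb R_+$ |

In each column, $d\mapsto T$ is a linear isometry onto the space of operators from $E$ to $V$.

**Lemma 2.2**

*(i) If $d\in\mathcal F$, then $H(d)$ has a solution. If $H(d)$ has a solution, then $d\in\operatorname{cl}\mathcal F$.*

*(ii) If $d\in\mathcal F^C$, then $H^*(d)$ has a solution. If $H^*(d)$ has a solution, then $d\in\operatorname{cl}\mathcal F^C$.*

**Proof:** (i) If $x\in X_d$, then $(x,1)$ solves $H(d)$. Conversely, let $(x,s)$ be a solution. If $s>0$, then $x/s\in X_d$. If $s=0$, choose $f$ with $f^Tx=1$. Then $x/\epsilon$ is feasible for the data $(A+\epsilon bf^T,\,b)$, for every $\epsilon>0$.

(ii) If $d\in\mathcal F^C$, then $b$ lies outside the convex cone $AC_X+C_Y$. So some $y\ne0$ satisfies $y^Tb\le0\le y^T(Ax+q)$ for all $x\in C_X$ and $q\in C_Y$, and this $y$ solves $H^*(d)$. Conversely, given a solution $y$, choose $v$ with $y^Tv=1$. For $\epsilon>0$ the data $(A,\,b-\epsilon v)$ are inconsistent, since $y^T(b-\epsilon v-Ax)<0$ for all $x\in C_X$. ∎

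**Convention.** From now on, $(T,K,L)$ denotes $H(d)$ if $d\in\mathcal F$, and $H^*(d)$ if $d\in\mathcal F^C$. In both cases the system has a solution $\xi_0$, and we have $\|T\|=\|d\|$ and $L^*\ne\{0\}$.

## 3 Characterizations of $\rho(d)$

We first state the ten programs of [4] and the results about them. Their common proof is at the end of the section. Optimal values are understood as infima and suprema, with $\inf\emptyset=+\infty$ and $1/\infty=0$.

### 3.1 The programs for consistent data

$$\begin{aligned}
\alpha(d)&=\min\{\gamma: A^Ty+\gamma\bar u\in C_X^*,\ \gamma-b^Ty\ge0,\ y\in C_Y^*,\ \|y\|_*=1\},\\
\tilde\alpha(d)&=\min\{\gamma: A^Ty+\gamma\bar u\in C_X^*,\ \gamma-b^Ty\ge0,\ y\in C_Y^*,\ \bar z^Ty=1\},\\
w(d)&=\min_{\|v\|\le1}\max\{\theta: bs-Ax-\theta v\in C_Y,\ x\in C_X,\ s\ge0,\ \bar u^Tx+s=1\},\\
u(d)&=\min\{\max(\|A^Ty-q\|_*,\,|b^Ty+t|): y\in C_Y^*,\ q\in C_X^*,\ t\ge0,\ \bar z^Ty=1\},\\
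v(d)&=\min\{\|x\|+s: bs-Ax-\bar z\in C_Y,\ x\in C_X,\ s\ge0\}.
\end{aligned}$$

**Theorem 3.1** *Let $d\in\mathcal F$.*

*(i) If $C_X$ is regular, then $\alpha(d)=w(d)$ and $\beta\,\alpha(d)\le\rho(d)\le\alpha(d)$.*

*(ii) If $C_X$ and $C_Y$ are regular, then $\beta\beta^*\tilde\alpha(d)\le\rho(d)\le\tilde\alpha(d)$.*

*(iii) If $C_Y$ is regular, then $u(d)=1/v(d)$ and $\beta^*u(d)\le\rho(d)\le u(d)$.*

### 3.2 The programs for inconsistent data

$$\begin{aligned}
\sigma(d)&=\min\{\gamma: bs-Ax+\gamma\bar z\in C_Y,\ x\in C_X,\ s\ge0,\ \|x\|+s=1\},\\
\tilde\sigma(d)&=\min\{\gamma: bs-Ax+\gamma\bar z\in C_Y,\ x\in C_X,\ s\ge0,\ \bar u^Tx+s=1\},\\
\delta(d)&=\min_{\|v\|_*\le1}\max\{\theta: A^Ty-\theta v\in C_X^*,\ -b^Ty-\theta\ge0,\ y\in C_Y^*,\ \bar z^Ty=1\},\\
g(d)&=\min\{\|bs-Ax-q\|: x\in C_X,\ s\ge0,\ q\in C_Y,\ \bar u^Tx+s=1\},\\
h(d)&=\min\{\|y\|_*: A^Ty-\bar u\in C_X^*,\ -b^Ty-1\ge0,\ y\in C_Y^*\}.
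\end{aligned}$$

**Theorem 3.2** *Let $d\in\mathcal F^C$.*

*(i) If $C_Y$ is regular, then $\sigma(d)=\delta(d)$ and $\beta^*\sigma(d)\le\rho(d)\le\sigma(d)$.*

*(ii) If $C_X$ and $C_Y$ are regular, then $\beta\beta^*\tilde\sigma(d)\le\rho(d)\le\tilde\sigma(d)$.*

*(iii) If $C_X$ is regular, then $g(d)=1/h(d)$ and $\beta\,g(d)\le\rho(d)\le g(d)$.*

### 3.3 The common proof

Put $S_0=K\cap B(0,1)$ and $\varphi_0(\eta)=\max_{\xi\in S_0}\eta^TT\xi$.

**Proposition 3.1** (Renegar's formula) *We have*

$$\rho(d)=\min\{\varphi_0(\eta):\eta\in L^*,\ \|\eta\|_*=1\}.$$

*Consequently $\rho(d)\le\|d\|$ and $B(0,\rho(d))\subset TS_0-L$.*

**Proof:** Let $\mathcal O$ be whichever of $\mathcal F$, $\mathcal F^C$ does not contain $d$. Every segment from $d$ to a point of $\mathcal O$ meets $\operatorname{cl}\mathcal F\cap\operatorname{cl}\mathcal F^C$, and this set lies in $\operatorname{cl}\mathcal O$. Hence $\rho(d)=\operatorname{dist}(d,\mathcal O)$.

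For a unit vector $\eta\in L^*$, let $Z_\eta=\{T':-(T')^T\eta\in K^*\}$. The union of these sets consists of the operators whose adjoint system has a solution. Identifying data with operators, Lemma 2.2 places this union between $\mathcal O$ and $\operatorname{cl}\mathcal O$. It therefore suffices to show that $\operatorname{dist}(T,Z_\eta)=\varphi_0(\eta)$.

If $T'\in Z_\eta$ and $\xi\in S_0$, then

$$\eta^TT\xi\le\eta^T(T-T')\xi\le\|T-T'\|.$$

Conversely, (2.2) gives $f$ with $\|f\|_*=\varphi_0(\eta)$ and $f-T^T\eta\in K^*$. Choose $v$ with $\|v\|=\eta^Tv=1$. Then $T-vf^T$ belongs to $Z_\eta$ and is at distance $\varphi_0(\eta)$ from $T$. This proves the formula.

The first consequence holds because $\varphi_0(\eta)\le\|T\|\,\|\eta\|_*$. The second is Lemma 2.1 with $D=TS_0$. ∎

**Proof of Theorems 3.1 and 3.2:** Use the following dictionary. An entry is used only when the cone that defines it is regular.

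| | $p\in E^*$ | $\kappa$ | $z\in V$ | $\ell$ | $Q_0\subset V$ |
|---|---|---|---|---|---|
| $d\in\mathcal F$ | $(\bar u,1)$ | $\beta$ | $\bar z$ | $\beta^*$ | $\{v:\lVert v\rVert\le1\}$ |
| $d\in\mathcal F^C$ | $\bar z$ | $\beta^*$ | $(\bar u,1)$ | $\beta$ | $\{(v,1):\lVert v\rVert_*\le1\}$ |

By (2.1), we have $\kappa\|\xi\|\le p^T\xi\le\|\xi\|$ on $K$, and $\ell\|\eta\|_*\le\eta^Tz\le\|\eta\|_*$ on $L^*$. Let $S_1=\{\xi\in K:p^T\xi=1\}$, a compact convex set, and let $Q_1=\{z\}$. For $i,j\in\{0,1\}$ define

$$\varphi_i(\eta)=\max_{\xi\in S_i}\eta^TT\xi,\qquad \nu_j(\eta)=\max_{v\in Q_j}\eta^Tv,\qquad \mu_{ij}=\min_{\eta\in L^*\setminus\{0\}}\frac{\varphi_i(\eta)}{\nu_j(\eta)}.$$

On $L^*$ we have $\nu_0(\eta)=\|\eta\|_*$ in both rows of the dictionary. Thus $\mu_{00}=\rho(d)$ by Proposition 3.1.

Each $S_i$ contains a positive multiple of $\xi_0$, so $0\in TS_i-L$ and $\varphi_i\ge0$ on $L^*$. Moreover $\kappa S_1\subset S_0\subset[0,1]\cdot S_1$. Hence on $L^*$

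$$\kappa\varphi_1\le\varphi_0\le\varphi_1,\qquad \ell\nu_0\le\nu_1\le\nu_0,$$

and therefore

$$\kappa^i\ell^j\mu_{ij}\le\rho(d)\le\mu_{ij}. \tag{3.1}$$

Also, Lemma 2.1 gives, for $\theta\ge0$,

$$\theta\le\mu_{ij}\iff\theta Q_j\subset TS_i-L. \tag{3.2}$$

The inequalities of both theorems are (3.1), once the programs are identified as follows.

(a) Since $S_1$ generates $K$, we have $\varphi_1(\eta)=\min\{\gamma:\gamma p-T^T\eta\in K^*\}$. Minimize over $\eta\in L^*$ with $\nu_j(\eta)=1$. This shows that $\mu_{10}$ is $\alpha(d)$ or $\sigma(d)$, and that $\mu_{11}$ is $\tilde\alpha(d)$ or $\tilde\sigma(d)$.

(b) By (2.2), $\varphi_0(\eta)=\operatorname{dist}(-T^T\eta,K^*)$. So $\mu_{01}$ is $u(d)$ or $g(d)$.

(c) Both $w(d)$ and $\delta(d)$ are $\inf_{v\in Q_0}\sup\{\theta:\theta v\in TS_1-L\}$. The set $TS_1-L$ is closed and convex and contains $0$. So this value is the largest $\theta\ge0$ with $\theta Q_0\subset TS_1-L$, which is $\mu_{10}$ by (3.2).

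(d) Both $v(d)$ and $h(d)$ are $t=\min\{\|\xi\|:\xi\in K,\ T\xi-z\in L\}$, and the minimum is attained when finite. For $\theta>0$, scaling shows that $t\le1/\theta$ if and only if $\theta z\in TS_0-L$. So $1/t=\mu_{01}$ by (3.2). ∎

## 4 Radii of Inscribed and Enclosing Balls

In this section the cones need not be regular.

**Definition 4.1** A point $a$ of a closed convex cone $C$ is an *anchor* of $C$ if $a+q\in C$ whenever $q\in\operatorname{span}C$ and $\|q\|\le1$.

Every such cone has an anchor, namely a large multiple of a relative interior point. A subspace has the anchor $0$. Since $C^{**}=C$,

$$w^Ta\ge\|w\|_*\ \text{ for all }w\in C^*\quad\Longrightarrow\quad a\text{ is an anchor of }C. \tag{4.1}$$

The next lemma contains the whole construction.

**Lemma 4.1** *Suppose that $\rho(d)>0$, and let $a$ and $c$ be anchors of $K$ and $L$. There is $\xi\in a+K$ with $T\xi\in L$ and*

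$$\|\xi-a\|\le\mathcal C(d)\,(\|a\|+\|c\|)$$

*that has the following property. If $\xi'\in B(\xi,1)\cap\operatorname{span}K$ and $T\xi'\in\operatorname{span}L$, then $\xi'\in K$ and $T\xi'\in L$.*

**Proof:** The vector $v=\|d\|c-Ta$ has norm at most $\|d\|(\|a\|+\|c\|)$. By Proposition 3.1 and scaling, there is $\zeta\in K$ with $T\zeta-v\in L$ and $\|\zeta\|\le\|v\|/\rho(d)$. Put $\xi=a+\zeta$. Then $\xi\in K$ and $T\xi=(T\zeta-v)+\|d\|c\in L$.

If $\xi'=\xi+q$ is as in the statement, then $q\in\operatorname{span}K$, $Tq\in\operatorname{span}L$, $\|q\|\le1$ and $\|Tq\|\le\|d\|$. Hence

$$\xi'=\zeta+(a+q)\in K,\qquad T\xi'=(T\zeta-v)+\|d\|\Bigl(c+\frac{Tq}{\|d\|}\Bigr)\in L.\qquad ∎$$

It remains to write the lemma in the original variables.

**Theorem 4.1** *Suppose that $d\in\mathcal F$ and $\rho(d)>0$. Let $a$ and $c$ be anchors of $C_X$ and $C_Y$, let $\lambda\ge1$, and put $N=\mathcal C(d)(\|a\|+\|c\|+\lambda)$. There are $\hat x\in X_d$ and $r,R>0$ such that $B(\hat x,r)\subset B(0,R)$,*

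$$\{x\in B(\hat x,r): x\in\operatorname{span}C_X,\ b-Ax\in\operatorname{span}C_Y\}\subset X_d,$$

*and*

$$\frac Rr\le N+\|a\|+1,\qquad \frac1r\le N+\lambda,\qquad R\le\frac{N+\|a\|+1}{\lambda}.$$

**Proof:** The point $(a,\lambda)$ is an anchor of $K=C_X\times\mathbb R_+$. Lemma 4.1 gives $\xi=(\tilde x,s)$ with $\lambda\le s\le N+\lambda$ and $\|\tilde x\|\le N+\|a\|$. Set

$$\hat x=\tilde x/s,\qquad r=1/s,\qquad R=(\|\tilde x\|+1)/s.$$

The three bounds follow, as does $B(\hat x,r)\subset B(0,R)$. If $x\in B(\hat x,r)$, then $(sx,s)\in B(\xi,1)$ and $T(sx,s)=s(b-Ax)$. So the lemma also gives the displayed inclusion and $\hat x\in X_d$. ∎

**Theorem 4.2** *Suppose that $d\in\mathcal F^C$ and $\rho(d)>0$. Let $a$ and $c$ be anchors of $C_Y^*$ and $C_X^*$. There are $\hat y\in Y_d$ and $r,R>0$ such that $B(\hat y,r)\subset B(0,R)$,*

$$\{y\in B(\hat y,r): y\in\operatorname{span}C_Y^*,\ A^Ty\in\operatorname{span}C_X^*\}\subset Y_d,$$

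*and*

$$\frac Rr\le\mathcal C(d)\bigl(\|a\|_*+\max\{\|c\|_*,1\}\bigr)+\|a\|_*+1 .$$

**Proof:** The point $(c,1)$ is an anchor of $L=C_X^*\times\mathbb R_+$. Apply Lemma 4.1 and take $\hat y=\xi$, $r=1$ and $R=\|\xi\|_*+1$. ∎

**Remark 4.1** If $C_X$ or $C_Y$ is regular, then $W=\|a\|+\|c\|\ge1$ in Theorem 4.1, because a regular cone contains no neighborhood of $0$. The choice $\lambda=W$ then gives

$$R/r\le4W\mathcal C(d),\qquad 1/r\le3W\mathcal C(d),\qquad R\le2\,\mathcal C(d)+2.$$

These bounds do not involve the dimension, as in [5]. For the theorems of [4], the choice $\lambda=1$ is enough.

## 5 Synthesis

We now specialize to the three cases of [4]. Parts (a) and (b) of the three theorems below contain, in order, Theorems 5.1–5.6 of that paper. The proofs follow the statements.

### 5.1 Case 1: two regular cones

**Theorem 5.1** *Let $C_X$ and $C_Y$ be regular.*

*(a) If $d\in\mathcal F$, all conclusions of Theorem 3.1 hold. If also $\rho(d)>0$, there are $\hat x\in X_d$ and $r,R>0$ with $B(\hat x,r)\subset X_d\cap B(0,R)$ and*

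$$\max\{R/r,\ 1/r,\ R\}\le\frac{2n+3}{\bar\beta\beta^*}\,\mathcal C(d).$$

*(b) If $d\in\mathcal F^C$, all conclusions of Theorem 3.2 hold. If also $\rho(d)>0$, there are $\hat y\in Y_d$ and $r,R>0$ with $B(\hat y,r)\subset Y_d\cap B(0,R)$ and*

$$R/r\le\frac{2m+2}{\beta\bar\beta^*}\,\mathcal C(d).$$

### 5.2 Case 2: equality constraints

**Theorem 5.2** *Let $C_X$ be regular and $C_Y=\{0\}$.*

*(a) If $d\in\mathcal F$, the conclusions of Theorem 3.1(i) hold. If also $\rho(d)>0$, there are $\hat x\in X_d$ and $r,R>0$ with $B(\hat x,r)\subset B(0,R)$, $\{x\in B(\hat x,r):Ax=b\}\subset X_d$, and*

$$\max\{R/r,\ 1/r,\ R\}\le\frac{2n+2}{\bar\beta}\,\mathcal C(d).$$

*(b) If $d\in\mathcal F^C$, the conclusions of Theorem 3.2(iii) hold. If also $\rho(d)>0$, there are $\hat y\in Y_d$ and $r,R>0$ with $B(\hat y,r)\subset Y_d\cap B(0,R)$ and*

$$R/r\le\frac2\beta\,\mathcal C(d).$$

### 5.3 Case 3: free variables

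**Theorem 5.3** *Let $C_X=X$ and let $C_Y$ be regular.*

*(a) If $d\in\mathcal F$, the conclusions of Theorem 3.1(iii) hold. If also $\rho(d)>0$, there are $\hat x\in X_d$ and $r,R>0$ with $B(\hat x,r)\subset X_d\cap B(0,R)$ and*

$$\max\{R/r,\ 1/r,\ R\}\le\frac3{\beta^*}\,\mathcal C(d).$$

*(b) If $d\in\mathcal F^C$, the conclusions of Theorem 3.2(i) hold. If also $\rho(d)>0$, there are $\hat y\in Y_d$ and $r,R>0$ with $B(\hat y,r)\subset B(0,R)$, $\{y\in B(\hat y,r):A^Ty=0\}\subset Y_d$, and*

$$R/r\le\frac{2m+2}{\bar\beta^*}\,\mathcal C(d).$$

**Proof of Theorems 5.1–5.3:** Only the assertions about balls remain. Since $\mathcal C(d)\ge1$, Theorem 4.1 with $\lambda=1$ and Theorem 4.2 give, respectively,

$$\max\{R/r,\ 1/r,\ R\}\le\bigl(2\|a\|+\|c\|+2\bigr)\,\mathcal C(d),$$

$$R/r\le\bigl(2\|a\|_*+\max\{\|c\|_*,1\}+1\bigr)\,\mathcal C(d).$$

Choose the anchors as follows.

- For a cone that is $\{0\}$ or the whole space, take $0$.
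- For regular $C_Y$ or $C_X^*$, take $c=\bar z/\beta^*$ or $c=\bar u/\beta$. These are anchors by (2.1) and (4.1).
- For regular $C_X$ or $C_Y^*$, Proposition A.1 gives an anchor $a$ of norm at most $n/\bar\beta$ or $m/\bar\beta^*$.

The four constants $\beta,\bar\beta,\beta^*,\bar\beta^*$ are at most $1$, so substitution yields the six bounds. The span conditions in Theorems 4.1 and 4.2 are vacuous, except that they read $Ax=b$ when $C_Y=\{0\}$, and $A^Ty=0$ when $C_X=X$. ∎

The table compares the coefficients of $\mathcal C(d)$. Where three entries appear, they are the bounds of [4] for $R/r$, $1/r$ and $R$.

| Theorem of [4] | Coefficients in [4] | Coefficient here |
|---|---|---|
| 5.1 | $\frac{4n+10}{\beta^2\bar\beta\beta^*},\ \frac{4n+8}{\beta\bar\beta\beta^*},\ \frac{2n+6}{\beta^2\bar\beta\beta^*}$ | $\frac{2n+3}{\bar\beta\beta^*}$ |
| 5.2 | $\frac{4m+1}{\beta(\beta^*)^2\bar\beta^*}$ | $\frac{2m+2}{\beta\bar\beta^*}$ |
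| 5.3 | $\frac{2n+5}{\beta^2\bar\beta},\ \frac{2n+4}{\beta\bar\beta},\ \frac{2n+6}{\beta^2\bar\beta}$ | $\frac{2n+2}{\bar\beta}$ |
| 5.4 | $\frac2\beta$ | $\frac2\beta$ |
| 5.5 | $\frac3{\beta^*},\ \frac3{\beta^*},\ \frac3{\beta^*}$ | $\frac3{\beta^*}$ |
| 5.6 | $\frac{4m+1}{(\beta^*)^2\bar\beta^*}$ | $\frac{2m+2}{\bar\beta^*}$ |

In every row the last coefficient is at most each of the others, so the theorems of [4] follow at full strength.

## APPENDIX

The dimension enters the bounds only through the following fact, which does not involve the data.

**Proposition A.1** *A regular cone $C$ in a normed space of dimension $k$ has an anchor of norm at most $k/\bar\beta(C)$.*

**Proof:** Fix coordinates, and choose $x_1,\dots,x_k$ in the compact set $S=C\cap B(0,1)$ to maximize $|\det(x_1,\dots,x_k)|$. The maximum is positive because $C$ has an interior point. By Cramer's rule, every $x\in S$ equals $\sum_i t_ix_i$ with all $|t_i|\le1$. For $w\in C^*$ the numbers $w^Tx_i$ are nonnegative, so

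$$\bar\beta(C)\,\|w\|_*\le\max_{x\in S}w^Tx\le w^T(x_1+\dots+x_k).$$

By (4.1), the point $(x_1+\dots+x_k)/\bar\beta(C)$ is an anchor, and its norm is at most $k/\bar\beta(C)$. ∎

## References

[1] D. Amelunxen and M. Lotz, *Gordon's inequality and condition numbers in conic optimization*, arXiv:1408.3016, 2014.

[2] B. Awerbuch and R. Kleinberg, *Online linear optimization and adaptive routing*, Journal of Computer and System Sciences 74 (2008), pp. 97–114.

[3] R.M. Freund and F. Ordóñez, *On an extension of condition number theory to nonconic convex optimization*, Mathematics of Operations Research 30 (2005), pp. 173–194.

[4] R.M. Freund and J.R. Vera, *Some characterizations and properties of the "distance to ill-posedness" and the condition measure of a conic linear system*, working paper, M.I.T., October 1995.

[5] R.M. Freund and J.R. Vera, same title, Mathematical Programming 86 (1999), pp. 225–260.

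[6] A.S. Lewis, *Ill-conditioned convex processes and conic linear systems*, Mathematics of Operations Research 24 (1999), pp. 829–834.

[7] J. Peña and V. Roshchina, *A data-independent distance to infeasibility for linear conic systems*, arXiv:1805.09494, 2018.

[8] J. Renegar, *Incorporating condition measures into the complexity theory of linear programming*, SIAM Journal on Optimization 5 (1995), pp. 506–524.

[9] J. Renegar, *Linear programming, complexity theory and elementary functional analysis*, Mathematical Programming 70 (1995), pp. 279–351.

[10] R.T. Rockafellar, *Convex Analysis*, Princeton University Press, Princeton, 1970.
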